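\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Two Ratios Suffice:\\ An Elementary Route from Orlicz Regret to Divergence Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $f$-divergence risk measure is the worst expected loss over a divergence ball. Fr\"ohlich and Williamson showed that it is the \textit{natural extension} of an \textit{Orlicz regret measure}, and that an infimal convolution of the regret computes it. Their proof uses strong Lagrangian duality, the conjugacy theorem for integral functionals and a representation theorem for risk measures on Orlicz spaces. We prove the full statement in about a page without these results. The three quantities form a cycle of inequalities, two of which are immediate. The third involves only random variables with finitely many values, and its two multipliers are explicit infima of ratios. The only limit theorem needed is monotone convergence. We also give a direct proof of the companion construction, which tunes an Orlicz norm to the tail of a reference distribution.
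\end{abstract}

\section{Introduction}
Appendix~\ref{app:plain} describes the argument without formulas.

A model with a small average loss may still produce rare, very large losses. One remedy is to evaluate the loss $X$ under the least favourable distribution near the base distribution $P$:
\begin{equation}\label{eq:risk}
R(X)\coloneqq\sup\left\{\E_Q[X]: Q\ll P,\ \E f\!\left(\frac{\mathrm dQ}{\mathrm dP}\right)\le\varepsilon\right\}.
\end{equation}
Here $Q$ ranges over probability measures, and the convex function $f$ sets the cost of reweighting. The functional $R$ is the \textit{$f$-divergence risk measure}.

\citet{fw} explain the tail sensitivity of $R$ through an asymmetric version $V$ of an Orlicz norm, the \textit{Orlicz regret measure}. Their main result (Proposition~3.19 there) describes $R$ in two ways. It is the supremum of all expectations dominated by $V$, called the \textit{natural extension} of $V$. It is also the infimal convolution $\inf_\mu\{\mu+V(X-\mu)\}$. A companion result (their Proposition~6.2) builds an Orlicz norm, and from it a divergence, with a prescribed tail sensitivity. Our aim is to prove both results from first principles.

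\subsection{Related Work}
The passage from regret to risk by infimal convolution is studied by \citet{ru}, and natural extension is due to \citet{walley}. For Young functions, the envelope representation of $V$ is the equality of the Amemiya and Orlicz norms \citep{hm}.

The infimum formula for \eqref{eq:risk} predates the regret measure; see \citet{aj} and \citet{shapiro}, and \citet{bt} for the penalized version. The closest work, and the shortest earlier proof on Orlicz spaces that we know, is \citet[Theorem~5.1]{dp}. It takes $f$ finite and quotes two results: a Lagrange multiplier theorem in vector spaces \citep{luenberger} and the interchange theorem for normal convex integrands, which goes back to \citet{rockafellar}. \citet{ksw} work with the optimal value as a function of total mass and divergence budget. \citet[Corollary~2]{cr} obtain the formula from a duality theory for optimal transport with conditional moment constraints, for $f$ finite near $1$. For Wasserstein balls, \citet{zyg} showed that one-dimensional convexity suffices once an interchange principle is granted. We follow their idea of staying in one dimension.

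\citet[Appendices~A.1.6 and~A.1.7]{fw} use the same two tools as Dommel and Pichler. They then need a separate argument for the natural extension. It establishes order lower semicontinuity in the sense of \citet{bf}, applies the representation theorem of \citet{arai}, and computes with the penalty function and the acceptance set.

\subsection{Contributions}
The theorems are those of Fr\"ohlich and Williamson, and our contribution is the proof. We keep the familiar plan of finding multipliers and then maximizing pointwise, and simplify it in three places.
\begin{itemize}
\item The natural extension visibly lies between $R$ and the infimal convolution. The whole argument through order semicontinuity, penalty functions and acceptance sets can therefore be dropped.
\item The one remaining inequality needs only simple dual variables. All expectations of these are finite, and a maximum over a finite list replaces the theory of normal integrands.
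\item Both multipliers come from one observation about two points and the segment between them. No separation or duality theorem is used, and the multiplier of the divergence constraint is positive by construction.
\end{itemize}
Our two lemmas are classical devices, and we prove both. Lemma~\ref{lem:ratio} is the slope comparison behind supporting lines and the one-step Hahn--Banach extension. Lemma~\ref{lem:simple} is an elementary case of Rockafellar's interchange theorem.

\subsection{Notation and Assumptions}
The probability space $(\Omega,\mathcal F,P)$ is arbitrary, except in Section~\ref{sec:tails}. We write $\R^+=[0,\infty)$ and $y^+=\max(y,0)$, and $\chi_A$ is the indicator of $A$. Increasing means non-decreasing. A random variable is \textit{simple} if it takes finitely many values. A \textit{density} is a $Z\ge0$ with $\E[Z]=1$. We identify each probability measure $Q\ll P$ with its density, so that $\E_Q[X]=\E[XZ]$.

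A \textit{Young function} is a nontrivial, convex, increasing, left-continuous $\Phi:\R^+\to[0,\infty]$ with $\Phi(0)=0$. Its \textit{Orlicz space} $\cL^\Phi$ consists of the $X$ with $\E\Phi(c|X|)<\infty$ for some $c>0$.

\section{Orlicz Regret Measures}
We first recall the setting of \citet{fw} and then prove the two lemmas.

\subsection{Definitions}
\begin{definition}
A \emph{divergence function} is a convex, lower semicontinuous $f:\R^+\to[0,\infty]$ with $f(1)=0$ and $f(0)<\infty$ which is \emph{supercoercive}, meaning that $f(z)/z\to\infty$ as $z\to\infty$. Its conjugate is
\[
g(y)\coloneqq\sup_{z\ge0}\,\{yz-f(z)\},\qquad y\in\R.
\]
The function $\bar f$ equals $0$ on $[0,1]$ and $f$ on $(1,\infty)$, and $\bar g$ is the restriction of $g$ to $\R^+$.
\end{definition}
We fix such an $f$ and a radius $\varepsilon>0$. The choice $z=1$ gives $g(y)\ge y$, so $\E g(Y)\in(-\infty,\infty]$ is defined for every $Y\in\cL^1$.

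\begin{definition}
The \emph{Orlicz regret measure} of $X\in\cL^1$ is
\[
V(X)\coloneqq\inf_{t>0}\,t\bigl(\varepsilon+\E g(X/t)\bigr).
\]
\end{definition}
With $g_\varepsilon(y)\coloneqq g(\varepsilon y)/\varepsilon$, rescaling $t$ gives $V(X)=\inf_{t>0}t(1+\E g_\varepsilon(X/t))$. Thus our $V$ and $R$ are the $V_{g_\varepsilon}$ and $R_{g,\varepsilon}$ of \citet{fw}. The next statement only ensures that the expectations below exist.

\begin{proposition}\label{prop:int}
The space $\cL^{\bar g}$ is a linear subspace of $\cL^1$ containing the constants. Every $Z\ge0$ with $\E f(Z)<\infty$ lies in $\cL^{\bar f}$. If $Y\in\cL^{\bar g}$ and $Z\in\cL^{\bar f}$, then $YZ\in\cL^1$.
\end{proposition}
\begin{proof}
This routine check is carried out in Appendix~\ref{app:int}.
\end{proof}

\subsection{Ratios and Simple Dual Variables}
\begin{lemma}\label{lem:ratio}
Let $a$ and $b$ be affine real functions on a convex set $C$. Suppose that $b$ takes both signs and that $a\le0$ wherever $b=0$. Then $\lambda\coloneqq\inf_{b<0}a/b$ is finite, and $a\le\lambda b$ on $C$.
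\end{lemma}
\begin{proof}
Let $b(p)<0<b(q)$. The mixture of $p$ and $q$ with weights proportional to $b(q)$ and $-b(p)$ has $b=0$. Hence $b(q)a(p)-b(p)a(q)\le0$, that is, $a(q)/b(q)\le a(p)/b(p)$. It follows that $a(q)/b(q)\le\lambda\le a(p)/b(p)$ for all such $p$ and $q$. Clearing denominators gives the claim.
\end{proof}

Let $\cS$ be the convex set of simple random variables with values in the interval $\dom f\coloneqq\{z\ge0:f(z)<\infty\}$.

\begin{lemma}\label{lem:simple}
For every $Y\in\cL^1$ we have $\E g(Y)=\sup_{Z\in\cS}\E[YZ-f(Z)]$.
\end{lemma}
\begin{proof}
Always $YZ-f(Z)\le g(Y)$. Let $z_1=1,z_2,z_3,\dots$ list the points of $\dom f$ which are rational or are endpoints. A convex function is continuous in the interior of its domain, so $g(y)=\sup_k\{yz_k-f(z_k)\}$. Let $Z_n$ be the first of $z_1,\dots,z_n$ that maximizes $Yz-f(z)$ among them. Then $Z_n\in\cS$, and $YZ_n-f(Z_n)$ increases from $Y$ to $g(Y)$. Apply monotone convergence.
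\end{proof}

\section{From Regret to Risk}
We can now prove the main result, together with the envelope representation of the regret.

\begin{theorem}[{\citealp[Propositions~3.19 and~3.17]{fw}}]\label{thm:main}
For every $X\in\cL^{\bar g}$,
\begin{align}
R(X)&=\sup\bigl\{\E[XZ]: Z\in\cL^{\bar f}\text{ a density},\ \E f(Z)\le\varepsilon\bigr\}\label{eq:env}\\
&=\sup\bigl\{\E[XZ]: Z\in\cL^{\bar f}\text{ a density},\ \E[YZ]\le V(Y)\ \ \forall Y\in\cL^{\bar g}\bigr\}\label{eq:nat}\\
&=\inf_{\mu\in\R}\,\{\mu+V(X-\mu)\}\label{eq:conv}\\
&=\inf_{\nu\in\R,\,t>0}t\bigl(\varepsilon+\nu+\E g(X/t-\nu)\bigr)
 =\inf_{\eta\in\R,\,u>0}u\bigl(1+\eta+\E g_\varepsilon(X/u-\eta)\bigr).\label{eq:inf}
\end{align}
Moreover,
\begin{equation}\label{eq:venv}
V(X)=\sup\bigl\{\E[XZ]: Z\in\cL^{\bar f},\ Z\ge0,\ \E f(Z)\le\varepsilon\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:int}, \eqref{eq:env} restates the definition of $R$. The expressions in \eqref{eq:inf} restate \eqref{eq:conv}, with $\mu=t\nu$, $u=\varepsilon t$ and $\eta=\nu/\varepsilon$. We show that $R(X)\le\eqref{eq:nat}\le\eqref{eq:conv}\le R(X)$.

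\emph{The first two inequalities.} By the definition of $g$, we have $YZ\le t\,(f(Z)+g(Y/t))$ for $Z\ge0$ and $t>0$. Therefore
\begin{equation}\label{eq:young}
Z\ge0,\ \ \E f(Z)\le\varepsilon\quad\Longrightarrow\quad \E[YZ]\le V(Y)\quad\forall Y\in\cL^{\bar g}.
\end{equation}
This gives $R(X)\le\eqref{eq:nat}$. Each $Z$ admitted in \eqref{eq:nat} satisfies $\E[XZ]=\mu+\E[(X-\mu)Z]\le\mu+V(X-\mu)$ for all $\mu$, so $\eqref{eq:nat}\le\eqref{eq:conv}$.

\emph{The third inequality.} Note that $R(X)\ge\E[X]$, since $Z=1$ is feasible. If $\dom f=[0,1]$, then $g(y)\le y^+$, and so $\mu+V(X-\mu)\le\E\max(X,\mu)$. This tends to $\E[X]$ as $\mu\to-\infty$, and we are done.

Otherwise $\dom f$ contains a number greater than $1$. Take any real $r>R(X)$ and consider the convex set
\[
C\coloneqq\{(Z,s)\in\cS\times\R: \E f(Z)\le s\}.
\]
Apply Lemma~\ref{lem:ratio} to the slice of $C$ where $\E[Z]=1$, with $a=\E[XZ]-r$ and $b=s-\varepsilon$. The slice contains $(1,s)$ for all $s\ge0$, so $b$ takes both signs. Wherever $b\le0$, we have $a\le R(X)-r<0$ and $b\ge-\varepsilon$. The lemma thus gives a number $t\ge(r-R(X))/\varepsilon>0$ with
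\begin{equation}\label{eq:first}
\E[XZ]-r-t(s-\varepsilon)\le0
\end{equation}
on the slice.

Apply the lemma again, now to all of $C$, with the left side of \eqref{eq:first} as $a$ and with $b=\E[Z]-1$. Constant variables $Z$ show that $b$ takes both signs. We obtain $\mu\in\R$ with $\E[XZ]-r-t(s-\varepsilon)\le\mu(\E[Z]-1)$ on $C$. For $s=\E f(Z)$ this reads
\begin{equation}\label{eq:second}
\mu+t\left(\varepsilon+\E\left[\frac{X-\mu}{t}\,Z-f(Z)\right]\right)\le r\qquad\forall Z\in\cS.
\end{equation}
By Lemma~\ref{lem:simple}, $\mu+V(X-\mu)\le r$. As $r>R(X)$ was arbitrary, $\eqref{eq:conv}\le R(X)$.

\emph{The regret.} Let $W$ be the supremum in \eqref{eq:venv}. Then $\E[X]\le W\le V(X)$ by \eqref{eq:young}. For any real $r>W$, the first application of Lemma~\ref{lem:ratio} works on all of $C$, with $W$ in place of $R(X)$, whatever $\dom f$ is. It gives \eqref{eq:second} with $\mu=0$, so $V(X)\le r$ by Lemma~\ref{lem:simple}.
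\end{proof}

\begin{example}
Let $f=0$ on $[0,1/(1-\alpha)]$ and $f=\infty$ elsewhere, where $0\le\alpha<1$. Then $V(X)=\E[X^+]/(1-\alpha)$, and \eqref{eq:conv} is the usual minimization formula for the conditional value at risk. For $\alpha=0$ and $X$ essentially unbounded below, $\mu+V(X-\mu)=\E\max(X,\mu)>R(X)$ for every $\mu$. The constraint $\E[Z]=1$ then has no exact Lagrange multiplier, although $Z=1$ meets the divergence constraint strictly. This explains the separate treatment of $\dom f=[0,1]$.
\end{example}

\begin{remark}
The third inequality tests only simple densities. It uses neither supercoercivity nor lower semicontinuity of $f$, and it requires only $X\in\cL^1$. In that generality, \eqref{eq:conv} therefore equals the supremum of $\E[XZ]$ over simple densities with $\E f(Z)\le\varepsilon$, where both sides may be $+\infty$.
\end{remark}

\begin{remark}
The proof did not need the sets of densities in \eqref{eq:env} and \eqref{eq:nat} to coincide, but they do. One inclusion is \eqref{eq:young}. Conversely, a density admitted in \eqref{eq:nat} satisfies $\E[YZ-g(Y)]\le\varepsilon$ for all simple $Y$, by taking $t=1$ in $V$. Since $f$ is convex and lower semicontinuous, $f(z)=\sup_y\{yz-g(y)\}$. The proof of Lemma~\ref{lem:simple}, with $f$ and $g$ exchanged and a list of the rationals starting at $0$, now yields $\E f(Z)\le\varepsilon$.
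\end{remark}

\section{Tail-Specific Divergence Risk Measures}\label{sec:tails}
It remains to choose $f$ so that $R$ has a desired tail sensitivity. In this section $P$ is Lebesgue measure on $[0,1]$. For conjugate Young functions $\Phi$ and $\Psi$, the Luxemburg and Orlicz norms are
\[
\|Z\|_\Phi^L\coloneqq\inf\{c>0:\E\Phi(|Z|/c)\le1\},\qquad
\|X\|_\Psi^O\coloneqq\sup\{\E|XZ|:\E\Phi(|Z|)\le1\}.
\]
The \textit{decreasing rearrangement} of $Z$ is $Z^*(t)\coloneqq\inf\{c\ge0:P(|Z|>c)\le t\}$ for $0<t<1$. At $t=1$, where this formula would always give $0$, we use the left limit $\operatorname{ess\,inf}|Z|$. The \textit{fundamental function} of a norm sends $t$ to $\|\chi_A\|$ with $P(A)=t$. Its \textit{envelope function} sends $t$ to $\sup\{Z^*(t):\|Z\|\le1\}$.

Recovering a Young function by inverting a fundamental function is classical; see \citet{bs} and \citet{mpt}. Fr\"ohlich and Williamson do so too, and then appeal to general results on associate spaces and envelopes. The inequalities of Jensen and Markov are enough.

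\begin{theorem}[{\citealp[Proposition~6.2]{fw}}]\label{thm:tails}
Let $H:(0,1]\to\R^+$ be the decreasing rearrangement of a reference distribution, with $H(0+)=\infty$. Suppose that $\phi(t)\coloneqq tH(t)$ is increasing and concave with $\phi(0+)=0$, and put $\phi(0)=0$. Then there is a finite, supercoercive Young function $\Phi$ with finite conjugate $\Psi$ such that $\|\cdot\|_\Psi^O$ has fundamental function $\phi$ and $\|\cdot\|_\Phi^L$ has envelope function $H$.
\end{theorem}

\begin{proof}
Set $\phi(t)=\phi(1)$ for $t>1$, which keeps $\phi$ concave. Define $G(x)\coloneqq x\phi(1/x)$ for $x>0$ and $G(0)\coloneqq0$. On $(0,\infty)$, $\phi$ is an infimum of affine functions $\alpha+\beta t$, so $G$ is the infimum of the functions $\alpha x+\beta$ and is concave. Also $G(x)=\phi(1)x$ on $[0,1]$, and $G(x)=H(1/x)\to\infty$ as $x\to\infty$. A concave function tending to infinity is strictly increasing. Hence $\Phi\coloneqq G^{-1}$ is a finite Young function, and
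\[
\Phi(H(t))=1/t,\qquad 0<t\le1.
\]
Since $\Phi(G(x))/G(x)=1/\phi(1/x)\to\infty$, the function $\Phi$ is supercoercive, and so $\Psi$ is finite.

By monotone convergence, $\|Z\|_\Phi^L\le1$ if and only if $\E\Phi(|Z|)\le1$. For such $Z$ and $P(A)=t>0$, Jensen's inequality on $A$ gives $\Phi(\E[|Z|\chi_A]/t)\le1/t$, and Markov's inequality gives $P(\Phi(|Z|)>1/t)\le t$. Thus
\begin{equation}\label{eq:jm}
\E[|Z|\chi_A]\le tH(t)\qquad\text{and}\qquad Z^*(t)\le H(t),
\end{equation}
where for $t=1$ the second bound follows from the first. The variable $H(t)\chi_A$ is admissible. It attains the first bound, and also the second if $t=1$. For $t<s\le1$, the admissible variable $Z=H(s)\chi_{[0,s]}$ has $Z^*(t)=H(s)$, which tends to $H(t)$ as $s\downarrow t$. So both bounds are sharp.
\end{proof}

The corresponding divergence risk measure can be written down at once.

\begin{corollary}
In Theorem~\ref{thm:tails}, normalize $H(1)=1$. Then $f\coloneqq(\Phi-1)^+$ is a divergence function, and for $\varepsilon=1$ every random variable $X$ satisfies
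\[
\|X\|_\Psi^O\le R(|X|)\le2\|X\|_\Psi^O.
\]
\end{corollary}
\begin{proof}
The function $f$ is finite, convex and supercoercive, and it vanishes on $[0,1]$ because $\Phi(1)=1$. If $Z\ge0$ and $\E f(Z)\le1$, then $\E\Phi(Z/2)\le\frac12\E\Phi(Z)\le1$, which gives the upper bound. If $Z\ge0$ and $\E\Phi(Z)\le1$, then $\E[Z]\le1$ by \eqref{eq:jm}. So some mixture $Z'$ of $Z$ and $\max(Z,1)$ is a density. It satisfies $Z'\ge Z$ and $f(Z')=f(Z)\le\Phi(Z)$, which gives the lower bound.
\end{proof}

\begin{example}
The shifted exponential reference $H(t)=1-\log t$ gives $f(z)=(e^{z-1}-1)^+$. The Pareto reference $H(t)=t^{-1/p}$ with $1<p<\infty$ gives $f(z)=(z^p-1)^+$.
\end{example}

\section{Conclusion}
The identification of divergence risk with the natural extension of Orlicz regret follows from the definition of the conjugate, two comparisons of ratios and monotone convergence. Orlicz spaces enter the proof only to guarantee that expectations exist. Their duals and their order structure play no part, which explains why the result needs neither reflexivity nor a $\Delta_2$ condition. The proof of Theorem~\ref{thm:main} also allows atoms, so it applies unchanged to the empirical distributions used in machine learning.

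\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:int}}\label{app:int}
\begin{proof}
As a supremum of increasing affine functions, $g$ is increasing and convex. Moreover $g(0)=-\inf f=0$, and $g$ is finite because $f$ is nonnegative and supercoercive. So $\cL^{\bar g}$ contains the constants. It is closed under scaling by definition, and under addition because $2g(c|X+Y|/2)\le g(c|X|)+g(c|Y|)$. It lies in $\cL^1$ because $g(y)\ge y$.

The second claim follows from $\bar f\le f$. For the third, note that $yz\le g(y)+\bar f(z)$ for all $y,z\ge0$. For $z>1$ this is the definition of $g$, and for $z\le1$ it follows from $yz\le y\le g(y)$. Apply it to $y=c|Y|$ and $z=c|Z|$, with $c>0$ small enough that the right side is integrable.
\end{proof}

\subsection{Plain Language Summary}\label{app:plain}
A cautious way to score a model is to let an opponent reweight the data before the errors are averaged. The opponent must keep the total weight fixed and has a limited budget for distortion. The theorem says that each of these two rules can be replaced by a price, after which every data point can be treated separately. To find a price, compare a reweighting that uses too little of a resource with one that uses too much. A suitable mixture of the two uses exactly the permitted amount, so it cannot beat the best permitted score. This comparison, made once for each rule, gives both prices.

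\end{document}
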